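# Stability of finite-tail cost MPC without a stabilizing tail controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with a finite-tail cost optimizes $N$ inputs and simulates a fixed control law for $M$ further steps. The available nonlinear guarantees for short $N$ rely on this law being stabilizing. We remove this requirement. We assume a positive definite quadratic stage cost, an equilibrium in the interior of the constraints, local $C^1$ regularity, and a stabilizable linearization. Suppose that $N$ inputs can cancel the non-decaying modes of the linearized tail, which always holds if $N$ is at least the state dimension $n$. Then every $M>\pi n\gamma/2$ yields exponential stability on a neighbourhood that does not depend on $M$, where $\gamma$ is a cost controllability constant of the linearization. This covers constant-input tails on unstable plants. Larger regions of attraction are obtained by increasing $N$ or, under a semicontinuity condition, $M$. For known time-varying dynamics with uniform regularity and cost controllability, $M>\pi n\gamma^{3/2}/2$ ensures local exponential stability at any rate of variation. Linear examples show that the condition on $N$ cannot be lowered in general and that the order $n\gamma$ is optimal.

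## 1. Introduction

Stability of MPC is usually enforced by a terminal cost and a terminal set that are designed offline (Mayne et al., 2000). Many implementations instead optimize a few inputs and hold the last one over a much longer horizon (Clarke et al., 1987; Qin and Badgwell, 2003). The finite-tail cost comes close to this practice, since it replaces the terminal ingredients by $M$ simulated steps of a control law $\kappa$.

The corresponding theory, however, asks $\kappa$ to be stabilizing. A held input is never stabilizing, and neither is a steady-state or feedforward input on an unstable plant. Computing a stabilizing $\kappa$ is also the one offline design step that remains. We study whether this step is needed.

### Related work

Tail costs for nonlinear systems go back to De Nicolao et al. (1998) for $M=\infty$ and to Magni et al. (2001) for finite $M$. Our starting point is Köhler and Allgöwer (2021), who derive explicit horizons and performance bounds from exponential decay of the cost under $\kappa$. Refinements and applications appear in Köhler et al. (2023) and Köhler (2026). Bertsekas (2024) discusses the same construction as truncated rollout with a stable base policy. Perez et al. (2026) avoid $\kappa$ by making all tail inputs decision variables.

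General terminal costs are covered by the theory of MPC without terminal ingredients (Grimm et al., 2005; Grüne and Rantzer, 2008; Grüne et al., 2010; Köhler et al., 2023). For a cost controllability constant $\gamma$, the best of these estimates ask for $N$ of order $\gamma\log\gamma$, unless the terminal cost is nearly a control Lyapunov function (CLF). For finite tails, the latter property has been deduced from stability under $\kappa$.

For linear time-invariant plants, Rawlings and Muske (1993) use an infinite zero-input tail and constrain the unstable modes to vanish after $N$ steps. Our condition on $N$ is the analogue of theirs. Clarke and Mohtadi (1989) treat special and limiting horizon choices for held inputs. In the unconstrained linear time-invariant case, stability for sufficiently large $M$ follows from the infinite-tail result by a limit argument. That argument gives no bound on $M$. Combined with linearization, it gives only a neighbourhood that may shrink as $M$ grows.

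### Contribution

Our main tool is an inequality for linear quadratic problems that needs no assumption on the system matrices or the tail gain. One additional tail step changes the *inverse* of the value matrix by at most $(\pi n/2M)^2Q^{-1}$, where $Q$ is the state weight (Proposition 5). It replaces the decay estimate used in earlier work. For positive definite quadratic stage costs and locally $C^1$ data, we obtain:

- Stability and performance bounds for constrained nonlinear systems with a stabilizable linearization and a possibly non-stabilizing tail, uniformly in $M>\pi n\gamma/2$ (Theorem 7).
- Local stability for uniformly regular and uniformly cost controllable time-varying systems, including trajectory tracking with a pure feedforward tail (Theorem 8).
- Worst-case lower bounds for the time-invariant case, which match exactly in $N$ and up to a constant factor in $M$ (Propositions 11 and 12).

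### Notation

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\preceq$ for the semidefinite order, and $\|x\|_Q^2:=x^\top Qx$. Quadratic forms are identified with symmetric matrices and linear functionals with row vectors. For a functional $\xi$, the form $y\mapsto\xi(y)^2$ is written $\xi^2$.

## 2. Finite-tail cost MPC

We introduce the system (Sec. 2.1), the tail control law (Sec. 2.2), and the optimization problem (Sec. 2.3).

### 2.1 Setup

The system and its constraints are
$$x(t+1)=f(x(t),u(t)),\qquad (x(t),u(t))\in\mathbb Z\subseteq\mathbb R^n\times\mathbb R^m .$$
The set $\mathbb Z$ is closed and contains the origin in its interior. The map $f$ is continuous, satisfies $f(0,0)=0$, and is $C^1$ near the origin, with Jacobians $A,B$ at the origin.

**Assumption 1** (Quadratic stage cost). The stage cost $\ell$ is a positive definite quadratic form in $(x,u)$, and $Q\succ0$ satisfies $\|x\|_Q^2\le\ell(x,u)$ for all $(x,u)$.

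**Assumption 2** (Stabilizability). The pair $(A,B)$ is stabilizable.

### 2.2 Tail control law

Let $\kappa:\mathbb R^n\to\mathbb R^m$ be any continuous map with $\kappa(0)=0$ that is $C^1$ near the origin. Let $K$ be its Jacobian at the origin and set $F:=A+BK$. Split $\mathbb R^n=E_{\rm s}\oplus E_{\rm u}$ into the spectral subspaces of $F$ for $|\lambda|<1$ and $|\lambda|\ge1$. Define
$$\nu:=\min\{k\ge1:\ E_{\rm s}+\operatorname{im}[B,FB,\dots,F^{k-1}B]=\mathbb R^n\}.$$
Since $F$ is invertible on $E_{\rm u}$, this is the least $k\geq1$ such that every state of the linearization can be steered into $E_{\rm s}$ in $k$ steps. Assumption 2 gives $\nu\le\max\{1,\dim E_{\rm u}\}\le n$.

The simplest choice is $\kappa=0$. To hold the last input instead, append the previous input $w$ to the state and set
$$\kappa(x,w)=w,\qquad \ell=\|x\|_{Q_0}^2+\|u\|_R^2+\|u-w\|_{R_\Delta}^2,\qquad Q_0,R,R_\Delta\succ0 .$$
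The state dimension is then $n+m$. If $A$ has $q$ eigenvalues with $|\lambda|\ge1$, then $\nu\le q+1$, because $q$ inputs steer $x$ into the stable subspace of $A$ and one zero input resets $w$.

### 2.3 MPC formulation

For $N\ge0$ free inputs and a tail of length $M\in\{0,1,\dots,\infty\}$, define
$$\begin{aligned}V_{N,M}(x):=\min\ &\sum_{k=0}^{N+M-1}\ell(x_k,u_k)\\ \text{s.t. }&x_0=x,\quad x_{k+1}=f(x_k,u_k),\\ &(x_k,u_k)\in\mathbb Z\ \ (k<N+M),\qquad u_k=\kappa(x_k)\ \ (k\ge N),\end{aligned}\tag{1}$$
with the value $\infty$ if the problem is infeasible. A finite value is attained, by lower semicontinuity and coercivity. Let $V_\infty$ denote the infinite-horizon optimal cost with all inputs free.

The controller uses finite $N,M\ge1$ and applies the first input of any minimizer of (1) at $x=x(t)$. The definition and the principle of optimality give
$$V_{N,M}\le V_{N,M+1}\le V_{N,\infty},\qquad V_{N,M-1}\le V_{N-1,M},\qquad V_{N,\infty}\le V_{N-1,\infty},\tag{2}$$
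$$V_{N-1,M}(x(t+1))=V_{N,M}(x(t))-\ell(x(t),u(t)).\tag{3}$$

The *linearized problem* is (1) with $f=Ax+Bu$, $\kappa=Kx$, and no constraints. For $N\ge1$ and finite $M$, its value is $x^\top P_{N,M}x$ with $P_{N,M}\succeq Q$.

## 3. Theoretical analysis

Propositions 3 and 5 treat the linearized problem, and Proposition 6 transfers the bounds to the nonlinear one. Theorems 7 and 8 then analyse the closed loop.

**Proposition 3.** Let Assumptions 1–2 hold. For $N\ge\nu$, the limit $P_{N,\infty}:=\lim_{M\to\infty}P_{N,M}$ exists. Moreover, there are inputs, linear in $x$, that achieve $x_N\in E_{\rm s}$ and the cost $x^\top P_{N,\infty}x$ in the linearized problem with $M=\infty$.

*Proof.* Every state can be steered into $E_{\rm s}$ in $N$ steps, after which the infinite tail has finite cost. Hence the nondecreasing sequence $P_{N,M}$ is bounded.

The minimizing inputs are $U_Mx$, where the matrices $U_M$ are bounded by coercivity. Let $U$ be an accumulation point. Every truncation of the cost of $Ux$ is at most $x^\top P_{N,\infty}x$, so its total cost equals this value. Finite cost forces $F^kx_N\to0$, that is, $x_N\in E_{\rm s}$. ∎

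In the time-invariant setting, we fix an integer $\underline N\ge\nu$ and a constant $\gamma$ with
$$P_{\underline N,\infty}\preceq\gamma Q,\qquad\text{and set}\qquad \bar\gamma:=\gamma+1,\quad c_M:=\Big(\frac{\pi n\gamma}{2M}\Big)^2 .\tag{4}$$
By (2), $P_{N,M}\preceq\gamma Q$ for all $N\ge\underline N$ and all $M$. If the linearization can be steered to zero in $\underline N$ steps at cost at most $\gamma\|x\|_Q^2$, then the same $\underline N$ and $\gamma$ are valid for every $\kappa$.

To bound $P_{N,M}-P_{N,M-1}$, we measure how the cost of a trajectory is divided between the beginning and the end of the horizon. For quadratic forms $a,b\succeq0$ on a finite-dimensional space, define
$$\angle_{a,b}(y):=\arcsin\sqrt{\frac{b(y)}{a(y)+b(y)}},\qquad \theta_j(a,b):=\sup_{\dim\mathbb L=j}\ \inf_{y\in\mathbb L\setminus\{0\}}\angle_{a,b}(y),\qquad \Theta:=\sum_j\theta_j .$$
Here $\mathbb L$ ranges over subspaces, and $\angle_{a,b}(y):=0$ whenever $b(y)=0$. These quantities resemble the matrix Prüfer angles of oscillation theory (Atkinson, 1964). We use four properties.

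- **(A1)** $\theta_j$ does not decrease if $a$ is decreased or $b$ is increased.
- **(A2)** $\theta_j=0$ for $j>\operatorname{rank}b$, since every such $\mathbb L$ meets $\ker b$ nontrivially.
- **(A3)** $\theta_j(a\circ S,b\circ S)\le\theta_j(a,b)$ for any linear map $S$ between spaces of equal dimension. Indeed, either $\mathbb L$ meets $\ker S$ nontrivially and the infimum is zero, or $\dim S\mathbb L=j$.
- **(A4)** If $a+b\succ0$, the numbers $\sin^2\theta_j$ are the eigenvalues of $(a+b)^{-1}b$, by the Courant–Fischer theorem. In particular, $\Theta$ is continuous at such pairs.

**Lemma 4.** Let $a,b\succeq0$ and $J:=a+b\succ0$. For any linear functionals $\xi,\zeta$ with $\xi^2\preceq a$,
$$\Theta(a-\xi^2,b+\zeta^2)-\Theta(a,b)\ge\frac{|\xi J^{-1}\zeta^\top|}{\sqrt{1+\zeta J^{-1}\zeta^\top}} .$$

*Proof.* Abbreviate $g:=\xi J^{-1}\xi^\top$, $h:=\zeta J^{-1}\zeta^\top$, and $c:=\xi J^{-1}\zeta^\top$. Suppose first that $a-\xi^2\succ0$ and $b\succ0$. For $\tau\in[0,1]$, set
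$$s(\tau):=\frac{\tau(1+h)}{1+\tau h},\qquad a_\tau:=a-s(\tau)\xi^2,\qquad b_\tau:=b+\tau\zeta^2,\qquad J_\tau:=a_\tau+b_\tau .$$
The matrix $J_\tau^{-1}b_\tau$ has eigenvalues $\mu_j\in(0,1)$ and a $J_\tau$-orthonormal eigenbasis $(y_j)$. By (A4), $\Theta(a_\tau,b_\tau)=\operatorname{tr}\varphi(J_\tau^{-1}b_\tau)$, where $\varphi(\mu)=\arcsin\sqrt\mu$ is analytic on $(0,1)$. Differentiating the trace and using the arithmetic–geometric mean inequality gives
$$\frac{d}{d\tau}\Theta(a_\tau,b_\tau)=\sum_j\frac{(1-\mu_j)\zeta(y_j)^2+\mu_js'\xi(y_j)^2}{2\sqrt{\mu_j(1-\mu_j)}}\ge\sqrt{s'}\sum_j|\xi(y_j)\zeta(y_j)|\ge\sqrt{s'}\,|\xi J_\tau^{-1}\zeta^\top| ,$$
where the last step uses $J_\tau^{-1}=\sum_jy_jy_j^\top$.

The Woodbury formula yields $\xi J_\tau^{-1}\zeta^\top=c/\Delta$ with
$$\Delta:=(1-sg)(1+\tau h)+s\tau c^2=\det J_\tau/\det J>0 .$$
Since $c^2\le gh$, we have $\Delta\le1+\tau h$. Also $s'=(1+h)/(1+\tau h)^2$. The derivative is therefore at least $|c|\sqrt{1+h}\,(1+\tau h)^{-2}$, whose integral over $[0,1]$ equals $|c|/\sqrt{1+h}$.

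In general, apply this to $a+\delta J$, $b+\delta J$, and $\beta\xi$ with $\delta>0$ and $\beta\in(0,1)$. As $J-\beta^2\xi^2\succ0$, (A4) allows the limit $\delta\to0$. Finally, $\Theta(a-\xi^2,b+\zeta^2)\ge\Theta(a-\beta^2\xi^2,b+\zeta^2)$ by (A1), and we let $\beta\to1$. ∎

The next result allows time-varying matrices. We write $P^t_{N,M}$ for the value matrix of the linearized problem that uses $A_{t+k},B_{t+k},K_{t+k}$ in prediction step $k$.

**Proposition 5.** Let Assumption 1 hold, let $N,M\ge1$, and let $A_t,B_t,K_t$ be arbitrary. There exist $e_t\ge0$ and $\Theta_t\in[0,\pi n/2]$ such that
$$(P^t_{N,M-1})^{-1}-(P^t_{N,M})^{-1}\preceq e_t^2\,Q^{-1},\qquad e_t\le\Theta_{t+1}-\Theta_t+\frac{\pi n}{2M}.\tag{5}$$
For constant matrices, $e_t\le\pi n/(2M)$. If in addition $P_{N,M}\preceq\gamma Q$, then
$$P_{N,M}-P_{N,M-1}\preceq c_MQ.\tag{6}$$

*Proof.* Let $\mathcal P_t$ be the space of trajectories $y=(x_k,u_k)_{k\ge0}$ that start at time $t$ from any state and satisfy $u_k=K_{t+k}x_k$ for $k\ge N$. It has coordinates $(x_0,u_0,\dots,u_{N-1})$. Put $\ell_k(y):=\ell(x_k,u_k)$, $H:=N+M-1$, and
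$$\psi_k:=\frac{\pi}{2M}\max\{0,k-N+1\},\qquad a_t:=\sum_{k=0}^{H-1}\cos^2(\psi_k)\,\ell_k,\qquad b_t:=\sum_{k=0}^{H-1}\sin^2(\psi_k)\,\ell_k .$$
Then $J:=a_t+b_t\succ0$ is the cost for tail length $M-1$, and $J+\ell_H$ is the cost for tail length $M$. Both $b_t$ and $b_t+\ell_H$ depend only on $x_N$, so they have rank at most $n$. Thus $\Theta_t:=\Theta(a_t,b_t)\in[0,\pi n/2]$ by (A2).

**Part I:** We show that removing the first stage and adding the next one raises $\Theta$ by at least $e_t$. Define $e_t^2$ as the maximum of
$$p^\top\big[(P^t_{N,M-1})^{-1}-(P^t_{N,M})^{-1}\big]p\qquad\text{over }p^\top Q^{-1}p=1,$$
and let $p$ be a maximizer. The functional $\xi(y):=p^\top x_0$ satisfies $\xi^2\preceq\ell_0\preceq a_t$. Maximizing first over the inputs and then over $x_0$ shows
$$\xi J^{-1}\xi^\top=\max_y\,\{2\xi(y)-J(y)\}=p^\top(P^t_{N,M-1})^{-1}p,$$
and likewise for $J+\ell_H$ and $P^t_{N,M}$. Write $\ell_H(y)=\|Gy\|^2$. The Woodbury formula gives
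$$e_t^2=\xi J^{-1}G^\top(I+GJ^{-1}G^\top)^{-1}GJ^{-1}\xi^\top=\max_{\|w\|=1}\frac{(\xi J^{-1}G^\top w)^2}{1+w^\top GJ^{-1}G^\top w}.$$
For a maximizing $w$, the functional $\zeta:=w^\top G$ satisfies $\zeta^2\preceq\ell_H$. Lemma 4 and (A1) imply
$$e_t\le\Theta(\tilde a,\tilde b)-\Theta_t,\qquad \tilde a:=a_t-\ell_0,\quad\tilde b:=b_t+\ell_H.\tag{7}$$

**Part II:** We compare $(\tilde a,\tilde b)$ with the forms at time $t+1$. Deleting the first element of a trajectory defines a linear map $S:\mathcal P_t\to\mathcal P_{t+1}$. Since $\psi_0=0$ and $\psi_H=\pi/2$,
$$\tilde a=\sum_{k=1}^H\cos^2(\psi_k)\,\ell_k,\qquad \hat a:=a_{t+1}\circ S=\sum_{k=1}^H\cos^2(\psi_{k-1})\,\ell_k .$$
The same formulas with sines hold for $\tilde b$ and $\hat b:=b_{t+1}\circ S$. At any $y$ with $\sum_{k=1}^H\ell_k(y)>0$, the Cauchy–Schwarz inequality gives
$$\cos\big(\angle_{\tilde a,\tilde b}-\angle_{\hat a,\hat b}\big)=\frac{\sqrt{\tilde a\hat a}+\sqrt{\tilde b\hat b}}{\sum_{k=1}^H\ell_k}\ge\frac{\sum_{k=1}^H\cos(\psi_k-\psi_{k-1})\,\ell_k}{\sum_{k=1}^H\ell_k}\ge\cos\frac{\pi}{2M}.$$
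At all other $y$, both angles vanish. The angles thus differ by at most $\pi/(2M)$ everywhere, and (A3) yields
$$\theta_j(\tilde a,\tilde b)\le\theta_j(a_{t+1},b_{t+1})+\frac{\pi}{2M}.$$
By (A2), only $j\le n$ contribute to $\Theta(\tilde a,\tilde b)$. Summing over these $j$ and using (7) proves (5).

**Part III:** For constant matrices, $\Theta_{t+1}=\Theta_t$. With $X:=P_{N,M-1}$ and $P:=P_{N,M}$,
$$P-X\preceq(P-X)+(P-X)X^{-1}(P-X)=P(X^{-1}-P^{-1})P\preceq\Big(\frac{\pi n}{2M}\Big)^2PQ^{-1}P .$$
Since $P\preceq\gamma Q$ implies $PQ^{-1}P\preceq\gamma^2Q$, we obtain (6). ∎

An unstable tail amplifies linearization errors exponentially in $M$. The following bounds nevertheless hold on a single neighbourhood for all horizons.

**Proposition 6.** Let Assumptions 1–2 hold. For every $\eta\in(0,1]$, there exists $\epsilon>0$ such that for all $N\ge\underline N$, all finite $M\ge1$, and all $\|x\|_Q^2\le\epsilon$,
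$$V_{N,\infty}(x)\le\bar\gamma\|x\|_Q^2,\tag{8}$$
$$V_{N,M}(x)\le V_{N-1,M}(x)+(c_M+\eta)\|x\|_Q^2.\tag{9}$$

*Proof.* In Parts I and II, $N\ge\underline N$ is fixed.

**Part I:** For each fixed finite $M$,
$$V_{N,M}(x)=x^\top P_{N,M}x+o(\|x\|^2).\tag{10}$$
Indeed, as functions of $z=(x,u_0,\dots,u_{N-1})$, the nonlinear and linearized costs differ by $o(\|z\|^2)$, and the constraints are inactive for small $z$. The linear minimizer has $z=O(\|x\|)$, which gives the upper bound. By coercivity, every nonlinear minimizer then also has $z=O(\|x\|)$, which gives the lower bound.

**Part II:** We use the Lyapunov–Perron construction of stable manifolds to show
$$V_{N,\infty}(x)\le x^\top P_{N,\infty}x+o(\|x\|^2).\tag{11}$$
With $v:=u-\kappa(x)$, the dynamics read $x^+=Fx+Bv+r(x,v)$. Here $r$ is $C^1$ near the origin and vanishes at the origin together with its Jacobian.

Choose $\sigma\in(0,1)$ larger than the spectral radius of $F$ on $E_{\rm s}$, and equip sequences with the norm $\|y\|_\sigma:=\sup_k\sigma^{-k}\|y_k\|$. Let $\Pi$ be the projection onto $E_{\rm u}$ along $E_{\rm s}$, and let $F_{\rm u}$ be the restriction of $F$ to $E_{\rm u}$.

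Given $\|d\|_\sigma<\infty$, consider $x_0=0$ and $x_{k+1}=Fx_k+Bv_k+d_k$, with $v_k=0$ for $k\ge N$. As $N\ge\nu$, we can choose $v_0,\dots,v_{N-1}$ as bounded linear functions of $d$ such that
$$\Pi x_k=-\sum_{j\ge k}F_{\rm u}^{k-1-j}\,\Pi d_j$$
holds for $k=N$, and hence for all $k\ge N$. The powers of $F_{\rm u}^{-1}$ grow at most polynomially, so this sum is $O(\sigma^k\|d\|_\sigma)$. The same bound holds for the component in $E_{\rm s}$. Thus $\mathcal Td:=(x_k,v_k)_k$ defines a bounded linear operator.

Let $y^0=(x_k,u_k-Kx_k)_k$ be the linear trajectory from Proposition 3. It satisfies $\|y^0\|_\sigma\le C\|x\|$ for some constant $C$. On the ball $\|y\|_\sigma\le2C\|x\|$, the map
$$y\mapsto y^0+\mathcal T\big(r(y_k)\big)_k$$
has Lipschitz constant $o(1)$ as $x\to0$. For small $x$ it is a contraction of this ball, and its fixed point satisfies $\|y-y^0\|_\sigma=o(\|x\|)$. With $u_k=\kappa(x_k)+v_k$, the fixed point is feasible for (1) with $M=\infty$, and its cost gives (11).

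For $M\ge M'$, (2) gives $V_{N,M'}\le V_{N,M}\le V_{N,\infty}$. Since $P_{N,M'}\to P_{N,\infty}$, (10) and (11) show that the error term in (10) is uniform in $M$.

**Part III:** By (2) and (11) for $\underline N$, there is $\epsilon_1>0$ such that (8) holds for all $N\ge\underline N$ and $\|x\|_Q^2\le\epsilon_1$. Let $L:=\lceil\bar\gamma^2/\eta\rceil$.

For the finitely many $N<\underline N+L$, use $V_{N,M-1}\le V_{N-1,M}$, the uniform version of (10), and (6). This gives (9) for some $\epsilon\le\epsilon_1$.

For $N\ge\underline N+L$, a minimizer for $V_{N-1,M}(x)$ costs at most $\bar\gamma\|x\|_Q^2$. Hence some $k<L$ satisfies $\|x_k\|_Q^2\le\bar\gamma\|x\|_Q^2/L\le\epsilon_1$. Following this minimizer for $k$ steps and then reoptimizing yields
$$V_{N,M}(x)\le V_{N-1,M}(x)+V_{N-k,\infty}(x_k)\le V_{N-1,M}(x)+\eta\|x\|_Q^2 .\qquad∎$$

**Theorem 7.** Let Assumptions 1–2 hold, with $\kappa$ as in Section 2.2 and $\underline N\ge\nu$, $\gamma$ as in (4). Fix an integer $\underline M>\pi n\gamma/2$ and $\alpha\in(0,1-c_{\underline M})$. There exists $\epsilon>0$ with the following property. Let $\overline V>0$, $N\ge\underline N$, and $M\ge\underline M$ satisfy one of these conditions:

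- **(a)** $\overline V\le(N-\underline N+1)\epsilon$.
- **(b)** $V_{N,\infty}$ is upper semicontinuous at every $x$ with $V_{N-1,\infty}(x)\le\overline V$, and $M$ exceeds a suitable finite constant $M_{\overline V,N}$.

Then, from any initial state with $V_{N,M}(x(0))\le\overline V$, Problem (1) remains feasible and the closed loop satisfies the constraints. With $\Gamma:=\max\{\bar\gamma,\overline V/\epsilon\}$,
$$\|x(t)\|_Q^2\le\frac\Gamma\alpha\Big(1-\frac\alpha\Gamma\Big)^t\|x(0)\|_Q^2,\qquad\sum_{t=0}^\infty\ell(x(t),u(t))\le\frac{V_{N,M}(x(0))}{\alpha}.\tag{12}$$
In case (a), we also have
$$V_{N,M}(x(0))\le\big(1+\bar\gamma(1-1/\Gamma)^{N-\underline N}\big)V_\infty(x(0)).\tag{13}$$
The admissible initial states include $\{x:V_{N,\infty}(x)\le\overline V\}$, a neighbourhood of the origin that is independent of $M$.

*Proof.* Take $\epsilon$ from Proposition 6 with $\eta:=1-\alpha-c_{\underline M}$. The last claim follows from (2) and (8). Part I establishes
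$$V_{N,M}(x)\le V_{N-1,M}(x)+(1-\alpha)\|x\|_Q^2\qquad\text{whenever }V_{N-1,M}(x)\le\overline V.\tag{14}$$
Parts II and III derive (12) and (13). We use sublevel set arguments as in Limon et al. (2006), Boccia et al. (2014), and Köhler and Allgöwer (2021), together with relaxed dynamic programming (Grüne and Rantzer, 2008).

**Part I:** For $\|x\|_Q^2\le\epsilon$, (14) follows from (9). For all other $x$, it suffices to show $V_{N,M}(x)-V_{N-1,M}(x)\le(1-\alpha)\epsilon$.

In case (a), a minimizer for $V_{N-1,M}(x)$ has $\|x_k\|_Q^2\le\epsilon$ for some $k\in\mathbb I_{[0,N-\underline N]}$, since its cost would otherwise exceed $\overline V$. The principle of optimality and (9) give
$$V_{N,M}(x)-V_{N-1,M}(x)\le V_{N-k,M}(x_k)-V_{N-k-1,M}(x_k)\le(1-\alpha)\epsilon .$$

In case (b), suppose that no constant $M_{\overline V,N}$ works. Then there are $M_j\to\infty$ and states $z_j$ with
$$v_j:=V_{N-1,M_j}(z_j)\le\overline V,\qquad V_{N,M_j}(z_j)>v_j+(1-\alpha)\epsilon .$$
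By coercivity, we can pass to a subsequence along which $z_j\to z$, $v_j\to v$, and the $N-1$ minimizing inputs converge. Since $f,\kappa$ are continuous and $\mathbb Z$ is closed, the limit trajectory is feasible and all its partial costs are at most $v$. Thus $V_{N,\infty}(z)\le V_{N-1,\infty}(z)\le v\le\overline V$. Upper semicontinuity yields
$$\limsup_jV_{N,M_j}(z_j)\le\limsup_jV_{N,\infty}(z_j)\le v,$$
a contradiction.

**Part II:** Let $Y(x):=V_{N,M}(x)-(1-\alpha)\|x\|_Q^2$, and suppose $Y(x(t))\le\overline V$, as holds at $t=0$. By (3),
$$V_{N-1,M}(x(t+1))\le Y(x(t))-\alpha\ell(x(t),u(t))\le\overline V .$$
Hence (14) applies at $x(t+1)$ and gives
$$Y(x(t+1))\le Y(x(t))-\alpha\ell(x(t),u(t)).$$
Feasibility follows by induction. On $\{Y\le\overline V\}$ we have $\alpha\|x\|_Q^2\le Y(x)\le\Gamma\|x\|_Q^2$, where the upper bound uses (8) if $\|x\|_Q^2\le\epsilon$. Iterating and summing the decrease inequality proves (12).

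**Part III:** We may assume $V_\infty(x(0))\le\overline V$, since (13) is trivial otherwise. An infinite-horizon optimal trajectory $(x_k,u_k)$ exists by coercivity and a diagonal argument. Put $W_k:=V_\infty(x_k)\le\overline V$. From $V_\infty\le V_{\underline N,\infty}$ and (8), we get $W_k\le\Gamma\|x_k\|_Q^2$, and thus $W_{k+1}\le(1-1/\Gamma)W_k$.

Let $k$ minimize $\|x_k\|_Q$ over $\mathbb I_{[0,N-\underline N]}$. Then $\|x_k\|_Q^2\le\epsilon$ by (a), and $\|x_k\|_Q^2\le W_{N-\underline N}$. Therefore
$$V_{N,M}(x(0))\le W_0+V_{N-k,\infty}(x_k)\le W_0+\bar\gamma W_{N-\underline N},$$
which implies (13). ∎

For unconstrained linear systems with linear $\kappa$, (6) gives (14) for all $x$. Stability is then global, with $\alpha=1-c_M$.

We now allow known time-varying data $f_t,\kappa_t,\mathbb Z_t$, with index $t+k$ used in prediction step $k$. We call the data *uniformly regular* if the following hold:

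- The maps are continuous, and the sets are closed and contain a common neighbourhood of the origin.
- We have $f_t(x,u)=A_tx+B_tu+o(\|(x,u)\|)$ and $\kappa_t(x)=K_tx+o(\|x\|)$ uniformly in $t$, with bounded $A_t,B_t,K_t$.

**Theorem 8.** Let Assumption 1 hold and let the data be uniformly regular. Suppose that $N,M\geq1$ and $\gamma$ satisfy
$$P^t_{N,M}\preceq\gamma Q\quad\text{for all }t,\qquad M>\tfrac\pi2\,n\gamma^{3/2}.$$
Then the origin is locally exponentially stable for the closed loop, uniformly in the initial time, on a neighbourhood that may depend on $N$ and $M$. For linear data without constraints, stability is global.

*Proof.* Choose $\eta>0$ with $\omega:=1/\gamma-\eta-\pi n\sqrt\gamma/(2M)>0$. For the fixed tail lengths $M-1$ and $M$, the proof of (10) is uniform in $t$. It also gives feasibility near the origin and $x(t+1)=O(\|x(t)\|)$.

Let $W_t:=x(t)^\top P^t_{N,M-1}x(t)$. By (2), (3), and (10), for $x(t)$ in a fixed neighbourhood of the origin,
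$$W_{t+1}\le x(t)^\top\big(P^t_{N,M}-Q+\eta Q\big)x(t)\le(1-1/\gamma+\eta)\,x(t)^\top P^t_{N,M}x(t).$$
Since $Q^{-1}\preceq\gamma(P^t_{N,M})^{-1}$, (5) implies $P^t_{N,M}\preceq(1+\gamma e_t^2)P^t_{N,M-1}$. Using $1+s^2\le\exp(s)$ for $s\ge0$, we obtain
$$W_{t+1}\le\exp\big(\eta-1/\gamma+\sqrt\gamma\,e_t\big)W_t .$$
The bound on $e_t$ in (5) telescopes, so
$$W_{t+T}\le\exp\big(\pi n\sqrt\gamma/2-\omega T\big)W_t$$
as long as the state stays in the neighbourhood. Because $Q\preceq P^t_{N,M-1}\preceq\gamma Q$, sufficiently small initial states never leave it. In the unconstrained linear case, all inequalities hold globally. ∎

In particular, let $f$ be $C^1$ and consider a known reference trajectory of the system that stays in a compact subset of the interior of $\mathbb Z$. In error coordinates, $\kappa_t=0$ is the feedforward input. Theorem 8 applies whenever the linearization along the reference can be steered to zero in $N$ steps, from any initial time, at cost at most $\gamma\|x\|_Q^2$. No tracking controller has to be designed.

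**Remark 9** (Comparison with earlier results). Köhler and Allgöwer (2021) assume that the tail cost decays like $C\rho^k$ with $\rho<1$. Theorem 7 admits unstable eigenvalues and Jordan blocks on the unit circle, and its bound on $M$ involves no spectral gap. The number of free inputs can remain at $\nu\le n$, however large $\gamma$ is.

In exchange, we need a quadratic cost and local smoothness, and $\epsilon$ is not explicit. A good stabilizing feedback, when available, can allow a much shorter tail. Moreover, $\gamma$ may be large for small $\underline N$, and unstable tails can make the condensed problem ill-conditioned.

**Remark 10** (Region of attraction for fixed $N$). Suppose that a minimizer for $V_{N,\infty}(x)$ has its first $N$ state-input pairs in the interior of $\mathbb Z$, that $f$ is $C^1$ near them, and that $x_N$ has a surjective Jacobian with respect to the free inputs. By the implicit function theorem, nearby states can be steered to the same $x_N$ at nearly the same cost. Hence $V_{N,\infty}$ is upper semicontinuous at $x$.

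As an example, take the unconstrained inverted pendulum $\phi^+=\phi+h\omega$, $\omega^+=\omega+h(\sin\phi+u)$ with $h>0$. The map $(u_0,u_1)\mapsto x_2$ is a diffeomorphism for every initial state. Thus $N=2$ and any $\kappa$ from Section 2.2 stabilize the origin from any given bounded set, once $M$ is large enough.

Semicontinuity can also be avoided by a start-up phase, similar to the cyclic horizons of Kögel and Findeisen (2013). Begin with tail length $M+T$, where $T\ge\bar\gamma\overline V/\epsilon$, and shorten it by one per step until it equals $M$. By (2) and (3), the optimal value drops by at least the stage cost in each step. If $V_{N,\infty}(x(0))\le\overline V$, some $t<T$ therefore has $\|x(t)\|_Q^2\le\epsilon/\bar\gamma$. By (8), $V_{N,M}(x(T))\le\epsilon$, and case (a) applies from then on.

## 4. Examples

Three analytical examples show the limits of Theorem 7. The first concerns the number of free inputs.

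**Proposition 11.** Let Assumptions 1–2 hold for an unconstrained linear system with $m=1$ and $\kappa(x)=Kx$. Order the eigenvalues of $F$ by decreasing modulus. If $1\le N<n$ and $|\lambda_N|>|\lambda_{N+1}|>1$, then the closed loop is unstable for all sufficiently large $M$.

In particular, if the eigenvalues on $E_{\rm u}$ have distinct moduli, all greater than one, then every $N<\nu$ fails for large $M$.

*Proof.* Let $\Pi$ now be the spectral projection for $\lambda_1,\dots,\lambda_N$, and choose $|\lambda_{N+1}|<\rho_1<\rho_2<|\lambda_N|$. With $v:=(u_k-Kx_k)_{k<N}$, we have $\Pi x_N=F^N\Pi x+\mathcal Cv$. The map $\mathcal C:\mathbb R^N\to\operatorname{im}\Pi$ is invertible by stabilizability.

The choice $v^\circ:=-\mathcal C^{-1}F^N\Pi x$ costs $O(\rho_1^{2M})\|x\|^2$. Every choice costs at least $\|F^{M-1}x_N\|_Q^2\ge c\rho_2^{2M}\|\Pi x_N\|^2$, for some $c>0$. Hence the minimizer converges to $v^\circ$ as $M\to\infty$. The limiting closed-loop matrix agrees with $F$ on $\ker\Pi$, so it retains the eigenvalue $\lambda_{N+1}$. ∎

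The second example shows that the product $n\gamma$ cannot be improved.

**Proposition 12.** For every even $n\ge4$ and every integer $M\ge100(n-1)$, there is an unconstrained linear problem satisfying Assumptions 1–2 and (4) with $\underline N=\nu=1$ and
$$M=(n-1)\gamma/17,$$
whose closed loop with $N=1$ and tail length $M$ is unstable.

*Proof.* Put $d:=n-1$, $\beta:=d/M\le1/100$, and $\lambda:=1-\beta/16$. The state is $x=(p,s)$, where $s\in\mathbb R$ and $p$ belongs to the $d$-dimensional space of real trigonometric polynomials
$$p(k)=\sum_{|j|\le(d-1)/2}\hat p_j\exp(2\pi\mathrm ijk/M).$$
Write $u=(p',s')$, and define
$$f(x,u):=u,\qquad\kappa(x):=(p(\cdot+1),\lambda s),\qquad w(x):=(1+\beta/4)\,p(1)+\lambda s,$$
$$\|x\|_Q^2:=p(1)^2+s^2+\delta\|x\|^2,\qquad\ell(x,u):=\|x\|_Q^2+\frac{16}{\beta^2}\big(p'(0)+s'-w(x)\big)^2+\delta\|u\|^2 .$$
For $\delta>0$, Assumptions 1–2 hold and $\nu=1$.

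With an infinite tail, the input $u=(0,w(x))$ costs
$$\|x\|_Q^2+\big((1-\lambda^2)^{-1}+O(\delta)\big)w(x)^2 .$$
We have $w(x)^2\le2.01\|x\|_Q^2$ and $1-\lambda^2\ge0.124\beta$. Thus (4) holds with $\gamma=17/\beta$ for small $\delta$.

Now set $\delta=0$. Then $\ell(x,\kappa(x))=2p(1)^2+s^2$, so the tail from $u$ costs
$$2\sum_{k=1}^Mp'(k)^2+g\,s'^2,\qquad g:=\sum_{k=0}^{M-1}\lambda^{2k}.$$
By Parseval's identity, the minimum of $\sum_{k=1}^Mp'(k)^2$ subject to $p'(0)=y$ is $y^2/\beta$, attained at $\hat p'_j=y/d$. This minimizer satisfies $p'(1)=Dy$, where
$$D:=\frac1d\sum_j\cos(2\pi j/M)\ge1-\pi^2\beta^2/6 .$$
The MPC therefore minimizes
$$\frac{y^2}{k_1}+\frac{s'^2}{k_2}+\frac{(y+s'-w(x))^2}{k_3},\qquad k_1:=\frac\beta2,\quad k_2:=\frac1g,\quad k_3:=\frac{\beta^2}{16}.$$
The solution is $(y,s')=(k_1,k_2)\,w(x)/(k_1+k_2+k_3)$, and hence
$$w(x(t+1))=\frac{(1+\beta/4)Dk_1+\lambda k_2}{k_1+k_2+k_3}\,w(x(t)).$$

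We have $(1+\beta/4)D-1\ge0.23\beta$ and $k_2=1-\lambda^2+\lambda^{2M}/g\le\beta/8+1/M\le\beta/2$. The numerator thus exceeds the denominator by at least
$$0.115\beta^2-\beta^2/32-\beta^2/16>0 .$$
So the closed loop has an eigenvalue greater than one. At $\delta=0$ the objective is strictly convex in $u$. The feedback gain is therefore continuous in $\delta$, and instability persists for small $\delta>0$. ∎

The third example shows that semicontinuity cannot simply be omitted from (b). Let $f$ be scalar and continuous, with $f(x,u)=2x+u$ for $|x|\le1$ and $f(x,u)=x-3$ for $x\ge2$. Take $\kappa=0$, $\ell=x^2+u^2$, $\mathbb Z=[-1,6]\times[-1,1]$, and $N=\nu=1$.

For any $M\ge3$, put $\delta:=2^{2-M}$ and $x(0)=6-\delta$. Regardless of the free input, the predicted states are
$$6-\delta,\ 3-\delta,\ -\delta,\ -2\delta,\ \dots,\ -1 .$$
Thus $V_{1,M}(x(0))<47$. At $t=1$ the free input again has no effect, and the last predicted state is $-2$. Problem (1) is then infeasible, so no $M\geq 3$ works for $\overline V=47$.

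## 5. Conclusion

For positive definite quadratic costs and locally $C^1$ systems with a stabilizable linearization, finite-tail cost MPC does not need a stabilizing tail controller. Local exponential stability follows from $\nu\le n$ free inputs and a tail longer than $\pi n\gamma/2$. In the worst case, the first number is exact and the second has the optimal order. The same angle estimate covers uniformly cost controllable time-varying systems. We do not know whether the exponent $3/2$ in that case is optimal, and we have not treated semidefinite output costs.
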